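# False Limits in Infinite-State Policy-Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The GPOMDP algorithm of Baxter and Bartlett (2001) estimates a vector $\nabla_\beta\eta$ which, in a finite Partially Observable Markov Decision Process (POMDP), tends to the gradient of the average reward $\eta$ as the discount factor $\beta$ tends to 1. We ask whether this limit can be trusted on a countable state space: if it exists and $\eta$ is smooth, must it equal $\nabla\eta$? We show that the limit and $\eta$ can be prescribed *independently*, even in positive recurrent birth–death chains with bounded rewards and bounded likelihood ratios. We also construct a POMDP, with two controls and mean recurrence time less than 4, in which $\nabla_\beta\eta=-\nabla\eta\neq0$ for *every* parameter and *every* $\beta$. Its recurrence time has a tail of order $t^{-3/2}$, and this is optimal: under a locally uniform $o(t^{-3/2})$ tail, the limit exists if and only if the gradient does, and the two then agree. Finally, we describe a change to the eligibility trace that recovers the gradient whenever it exists, with the same storage and no access to the state.

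## 1. Introduction

Policy-gradient methods suit queues, inventories and other systems with infinitely many states, because their cost per step depends only on the policy. A standard example is GPOMDP (Baxter & Bartlett, 2001), which correlates each reward with a discounted sum of past likelihood ratios. For a chain with transition matrix $P(\theta)$, stationary distribution $\pi(\theta)$ and reward vector $r$, it converges to

$$\nabla_\beta\eta=\sum_{t=0}^\infty\beta^t\,\pi'\nabla P\,P^t r. \tag{1}$$

For finite chains, Baxter and Bartlett (2001, Theorem 2) prove that

$$\lim_{\beta\to1}\nabla_\beta\eta=\nabla\eta,\qquad\text{where }\eta=\pi'r. \tag{2}$$

They observe that the algorithm runs unchanged on infinite state spaces, and leave its analysis there open.

One expects (2) to break down in a slowly mixing chain because one of its sides fails to exist. Such a failure leaves evidence: the estimates do not settle as $\beta$ is raised, or performance is a rough function of the parameters. Our question is whether there can be a failure without this evidence. *Can both sides of (2) exist, depend smoothly on $\theta$, and differ?*

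Without recurrence there is a cheap example. Let the state be the infinite history of controls, and let the reward depend on their limiting frequencies. The policy changes these frequencies but no single control does, so (1) misses the effect. A positive recurrent chain on a countable space cannot use this device. It returns to a fixed state in finite mean time, and each reward depends only on what has happened since the last return. It is natural to guess that the effect of the policy is then the sum of the effects of the individual controls. We show that this guess is wrong.

### 1.1 A Brief History of the Gradient Formula

Likelihood-ratio estimates based on a recurrent state were developed by Glynn (1990) and Williams (1992), among others. Kimura, Yamamura and Kobayashi (1995) replaced the recurrent state by a discount factor. Baxter and Bartlett (2001) and Bartlett and Baxter (2002) bounded the resulting bias in terms of the mixing time of a finite chain.

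For infinite state spaces, the literature gives sufficient conditions under which the gradient exists and a formula for it holds. Glynn and L'Ecuyer (1995) and Glynn and Olvera-Cravioto (2017) assume geometric ergodicity. Rhee and Glynn (2017) give Lyapunov conditions that allow slower mixing, and Wang and Rhee (2026) construct unbiased estimators. Comte, Jonckheere, Sanders and Senen-Cerda (2023) treat stationary distributions of a known exponential form. These results establish existence and correctness together, so they do not say whether one can hold without the other.

The known negative results are of two kinds. Nota and Thomas (2020) show that for a *fixed* discount factor the update need not be a gradient, and can lead to the worst policy. Their examples are finite, and the error disappears as the discount factor tends to 1. In dynamical systems, (2) is a linear response formula, and its familiar failures are cases in which the stationary average is not differentiable (Baladi, 2014). We know of no earlier countable, positive recurrent example in which both sides of (2) exist and differ.

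Our work also draws on two other subjects. Bell, Linsefors, Oesterheld and Skalse (2021) study *Newcomblike* environments, which are given the agent's policy as an input. Our POMDP imitates such an environment while seeing only the controls. This makes it a relative of the Bernoulli factories of Keane and O'Brien (1994). Holtz, Nazarov and Peres (2011) related the running time of a factory to the smoothness of the function it simulates, and the first half of our proof of Theorem 6 follows the pattern of their Theorem 13.

### 1.2 Our Contribution

Section 3 shows that any smooth function and any smooth vector field, with bounded derivatives, occur as $\eta$ and $\lim_{\beta\to 1}\nabla_\beta\eta$ for some birth–death chain. Reversibility and one-dimensional structure therefore give no protection.

Section 4 constructs POMDPs in which only the first term of the series (1) is nonzero, while $\eta$ is an arbitrary Lipschitz function of the policy. The limit of GPOMDP then does not depend on $\beta$, exactly as in a problem without delayed rewards, and yet it can point directly downhill.

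Section 5 shows that the recurrence times in this construction cannot be improved. If their tail is at most $ct^{-3/2}$, then $\nabla_\beta\eta$ is asymptotically within a multiple of $c$ of a finite difference of $\eta$ with step of order $\sqrt{1-\beta}$. Section 6 gives a modified algorithm that has no false limits.

## 2. The Reinforcement Learning Problem on a Countable State Space

Let $\mathcal S$ be countable, and let $P(\theta)=[p_{ij}(\theta)]$, $\theta\in\mathbb R^K$, be stochastic matrices on $\mathcal S$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $e_k$ is the $k$th coordinate vector of $\mathbb R^K$. We use Euclidean and spectral norms.

**Assumption 1.** *Every $P(\theta)$ is irreducible and positive recurrent.*

**Assumption 2.** *The rewards satisfy $|r(i)|\le R<\infty$.*

**Assumption 3.** *Each $p_{ij}$ is twice continuously differentiable, and for some $B>0$,*
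$$\|\nabla p_{ij}\|\le Bp_{ij},\qquad\|\nabla^2p_{ij}\|\le B^2p_{ij}\qquad\text{for all }i,j,\theta.$$

These are the assumptions of Baxter and Bartlett, with irreducibility and a second-derivative bound added. Assumption 3 gives $p_{ij}(\theta+h)\le e^{B\|h\|}p_{ij}(\theta)$. Hence the possible transitions do not depend on $\theta$, and the expectation of a bounded function of finitely many steps can be differentiated twice, path by path. By Taylor's theorem, $P(\theta)$ is also differentiable in the operator norm on bounded functions.

Write $H=1/(1-\beta)$, $J_\beta=\sum_{t\ge0}\beta^tP^tr$ and $w_\beta=(1-\beta)J_\beta$. Then $\nabla_\beta\eta=\pi'\nabla PJ_\beta$ and $|w_\beta|\le R$, and the ergodic theorem gives $w_\beta(i)\to\eta$ for each $i$ as $\beta\to1$. The Bellman equations read

$$\beta(P-I)J_\beta=w_\beta-r. \tag{3}$$

Fix $\theta$ and put $\Phi_\beta(\vartheta)=\pi(\theta)'w_\beta(\vartheta)$. Multiplying (3) at $\vartheta$ by $\pi(\theta)'$ gives

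$$\Phi_\beta(\vartheta)-\eta(\theta)=\beta\,\pi(\theta)'[P(\vartheta)-P(\theta)]J_\beta(\vartheta),\qquad\text{so}\qquad\nabla\Phi_\beta(\theta)=\beta\nabla_\beta\eta(\theta). \tag{4}$$

In a POMDP with finitely many observations and controls, state $i$ emits observation $y$ with probability $\nu_y(i)$. The policy chooses control $u$ with probability $\mu_u(\theta,y)$, and the next state is $j$ with probability $p_{ij}(u)$. We always require $\mu_u(\theta,y)$ to satisfy the bounds in Assumption 3. They are then inherited by $p_{ij}(\theta)=\sum_{y,u}\nu_y(i)\mu_u(\theta,y)p_{ij}(u)$.

Let $X_t,Y_t,U_t$ be the state, observation and control at time $t$. GPOMDP computes

$$z_0=0,\qquad z_{t+1}=\beta z_t+\psi_t,\qquad\Delta_T=\frac1T\sum_{t=1}^Tr(X_t)z_t,$$

with $\psi_t=\nabla\log\mu_{U_t}(\theta,Y_t)$. For a parameterized chain one uses $\psi_t=\nabla\log p_{X_tX_{t+1}}(\theta)$ instead. In both cases, under stationarity,

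$$\mathbf E[\psi_0\,r(X_{t+1})]=\pi'\nabla P\,P^tr. \tag{5}$$

For fixed $\beta$, the convergence argument of Baxter and Bartlett does not need finiteness.

**Proposition 1.** *Under Assumptions 1–3, $\Delta_T\to\nabla_\beta\eta$ with probability 1, from any starting state.*

*Proof.* Run the stationary process for all $t\in\mathbb Z$, and put $z_t^*=\sum_{s\ge0}\beta^s\psi_{t-1-s}$. The sequence $r(X_t)z_t^*$ is bounded, stationary and ergodic, and has mean $\nabla_\beta\eta$ by (5). Also $z_t^*-z_t=\beta^tz_0^*\to0$. The ergodic theorem gives the claim when $X_0\sim\pi$, and every state has positive stationary probability. ∎

## 3. Prescribing the Limit in Parameterized Markov Chains

A *birth–death chain* has state space $\{0,1,2,\dots\}$ and $p_{ij}=0$ whenever $|i-j|>1$.

**Theorem 2.** *Let $f:\mathbb R^K\to\mathbb R$ and $V:\mathbb R^K\to\mathbb R^K$ be bounded, with bounded continuous derivatives up to third order. There are a parameterized birth–death chain and a reward vector, satisfying Assumptions 1–3, such that*
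$$\eta(\theta)=f(\theta)\qquad\text{and}\qquad\lim_{\beta\to1}\nabla_\beta\eta(\theta)=V(\theta)$$
*for all $\theta$. The convergence is uniform in $\theta$.*

The chain is a string of finite blocks. Block $j\ge1$ contributes nothing to $\eta$. It contributes to $\nabla_\beta\eta$ only when it is partly mixed on the time scale $H$, and the contribution is then proportional to $1/j$. We arrange that the partly mixed blocks are always those with $j$ roughly between $n/2$ and $n$, for some $n=n(\beta)$. Each block eventually drops out, but the total does not tend to zero. Producing a steady term from small, rapid oscillations is a familiar device in control theory (Sussmann & Liu, 1991).

*Proof.* Put $W=(V-\nabla f)/\log2$. Both $\eta$ and $\nabla_\beta\eta$ are linear in $r$, so after rescaling we may assume $|f|\le1/8$ and $|W_k|\le1/10$. Constants in $O(\cdot)$ depend only on $f$, $V$ and $K$.

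*The stationary distribution.* Let $\epsilon>0$, and let $g(\theta)$ have two bounded continuous derivatives and satisfy $|g|\le1/4$. A *run of type* $(\epsilon,g)$ consists of $L\ge2$ consecutive states. The state $i$ in position $m=0,\dots,L-1$ is given probability
$$\pi_i=b_i(1+\lambda_mg),\qquad b_i=\epsilon/L,\qquad\lambda_m=1-\cos(2\pi m/L).$$
The run has total mass $\epsilon(1+g)$, and $b_i/2\le\pi_i\le3b_i/2$. The probability of its first state does not depend on $\theta$.

When runs are placed end to end,
$$\log\frac{\pi_{i+1}}{\pi_i}=\text{constant}+\int_{\lambda_m}^{\lambda_{m+1}}\frac{g}{1+sg}\,ds.$$
This includes the last state of a run, because $\lambda_L=0$. We take each $L$ large enough that the gradient and Hessian of this expression have norm at most 1.

Block 0 consists of two runs, of types $(1/4,\pm2f)$, with rewards $\pm1$ respectively. It has mass $1/2$ and contributes $f$ to $\eta$.

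For $j\ge1$ put $\epsilon_j=2^{-j}/(12K)$ and $\omega_j=10/(3j\epsilon_j)$. Block $j$ consists of $3K$ consecutive *cells* $C=(k,a)$, with $1\le k\le K$ and $a\in\{0,1,2\}$. Define
$$x_C=\omega_j\theta_k+\tfrac{2\pi a}3,\qquad\alpha_C=\tfrac1{10}\cos x_C,\qquad\phi_C=W_k\sin x_C.$$
Cell $C$ consists of two runs, of types $\big(\epsilon_j,\,(1+\alpha_C)(1\pm\phi_C)-1\big)$, with rewards $\pm1$ respectively. It has mass $\pi(C)=2\epsilon_j(1+\alpha_C)$ and conditional mean reward $\phi_C$.

The sums over $a$ of $\cos x_C$, $\sin x_C$ and $\sin x_C\cos x_C$ all vanish. So block $j$ has mass $2^{-j-1}$ and contributes 0 to $\eta$. Thus $\pi$ is a probability distribution and $\eta=f$. Since $\sum_a\sin^2x_C=3/2$, we also have

$$\sum_{C\subset\text{block }j}\phi_C\nabla\pi(C)=-\frac Wj,\qquad\sum_{i\in\text{block }j}\|\nabla\pi_i\|=O(\epsilon_j\omega_j)=O(1/j). \tag{6}$$

*The transitions.* For $i$ in block $j$, give the edge $(i,i+1)$ *level* $2j$ if $i$ is the last state of a cell, and level $j$ otherwise. Let $Z_l$ be the number of states in blocks $0,\dots,l$. Choose positive numbers $s_l$ with
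$$s_l\le\tfrac1{12}\min_{i\le Z_l}b_i,\qquad s_l\le s_{l-1}4^{-l}/Z_l\quad(l\ge1).$$
For an edge of level $l$, set
$$p_{i,i+1}=s_l/b_i,\qquad p_{i+1,i}=p_{i,i+1}\,\pi_i/\pi_{i+1}.$$
Both are at most $1/4$, and the remaining probability goes to $p_{ii}\ge1/2$. Detailed balance holds, which gives Assumption 1 with stationary distribution $\pi$. The choice of run lengths gives Assumption 3 with $B=2$. The flow $\kappa_i=\pi_ip_{i,i+1}$ lies in $[s_l/2,\,3s_l/2]$.

*A formula for $\nabla_\beta\eta$.* Write $w=w_\beta$, $\sigma_i=\nabla\log\pi_i$ and $F_i=\sum_{h\le i}\pi_h(w(h)-r(h))$. Summing (3) against $\pi$ over the states $h\le i$, and using detailed balance, gives

$$F_i=\beta\kappa_i\,[J_\beta(i+1)-J_\beta(i)]=\beta H\kappa_i\,[w(i+1)-w(i)]. \tag{7}$$

We have $\nabla p_{i,i+1}=0$ and $\pi_{i+1}\nabla p_{i+1,i}=\kappa_i(\sigma_i-\sigma_{i+1})$. Therefore $\beta\nabla_\beta\eta=\sum_iF_i(\sigma_{i+1}-\sigma_i)$, and this series converges absolutely. Since $\sigma$ vanishes at the first state of each block, summation by parts gives $\beta\nabla_\beta\eta=\sum_jD_j$, where
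$$D_j=\sum_{i\in\text{block }j}F_i(\sigma_{i+1}-\sigma_i)=\sum_{i\in\text{block }j}\nabla\pi_i\,[r(i)-w(i)].$$

*The limit.* For $\beta$ near 1, define $n$ by $s_{n+1}<1/(\beta H)\le s_n$. Then $n\to\infty$ as $\beta\to1$. Both $|F_i|$ and $|w(i+1)-w(i)|$ are at most 2, so for an edge of level $l$, (7) implies
$$|w(i+1)-w(i)|\le\frac{4^{1-n}}{Z_n}\quad\text{if }l\le n-1,\qquad\qquad|F_i|\le\frac{3\cdot4^{-l}}{Z_l}\quad\text{if }l\ge n+2.$$
There are three main cases.

1. If $2j\le n-1$, then $w$ varies by $O(4^{-n})$ on block $j$. The mass of the block is constant, so $D_0=\nabla f+O(4^{-n})$ and $D_j=O(4^{-n})$ for $j\ge1$.

2. If $n/2+2\le j\le n-1$, then $w$ varies by $O(4^{-n})$ on each cell $C$ of block $j$. The two edges bounding $C$ have level at least $2j-2\ge n+2$, so $\sum_{i\in C}\pi_i(w(i)-r(i))=O(4^{-n})$. Since $\pi(C)\ge2^{-n}/(12K)$, it follows that $w=\phi_C+O(2^{-n})$ on $C$. By (6), $D_j=W/j+O(2^{-n})$.

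3. If $j\ge n+2$, the first expression for $D_j$ gives $\|D_j\|\le3\cdot4^{-j}$.

At most four blocks remain, and each has $D_j=O(1/n)$ by (6). Hence, uniformly in $\theta$,
$$\beta\nabla_\beta\eta=\nabla f+W\sum_{n/2+2\le j\le n-1}\frac1j+O(1/n)=\nabla f+W\log2+O(1/n),$$
which tends to $V$. ∎

## 4. Prescribing the Estimate in Partially Observable Markov Decision Processes

The chain in Theorem 2 mixes extremely slowly, and it attains $V$ only in the limit. We now give examples with polynomial recurrence tails in which the false value is attained exactly, for every $\beta$.

There is a finite set $\mathcal U$ of controls and only one observation. A policy is therefore a point $m$ of the probability simplex $\Sigma$ on $\mathcal U$, and the controls are independent with law $m$. Consider a payoff $\rho:\Sigma\times\mathcal U\to[-1,1]$ that depends on the policy as well as on the control, with

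$$|\rho(m,u)-\rho(\tilde m,u)|\le\|m-\tilde m\|. \tag{8}$$

The environment of a POMDP is not told $m$. It can nevertheless imitate this payoff, as far as any fixed number of past controls can reveal.

**Theorem 3.** *Let $\rho$ satisfy (8), let $d\ge1$ be an integer, and let $c\in(0,1]$. There is a POMDP with countably many states, one observation, and rewards bounded by $32\cdot9^d/c$, with the following properties under every policy $m$ with positive entries.*

1. *The chain is irreducible, and the recurrence time $\tau$ of a distinguished state satisfies $\Pr(\tau>t)=ct^{-3/2}$ for all $t\ge1$. In particular, $\mathbf E\tau<4$.*
2. *In the stationary process, for any times $t_1,\dots,t_d<t$,*
$$\mathbf E\big[r(X_{t+1})\,\big|\,U_t,U_{t_1},\dots,U_{t_d}\big]=\rho(m,U_t).$$

Before the proof we draw the consequence for gradient estimation.

**Corollary 4.** *Let $f:\Sigma\to\mathbb R$ and $V:\Sigma\to\mathbb R^{\mathcal U}$ be Lipschitz. There is a POMDP with bounded rewards and property 1 of Theorem 3 such that, for every positive parameterized policy $\mu(\theta)$ satisfying the bounds in Assumption 3,*
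$$\eta(\theta)=f(\mu(\theta)),\qquad\nabla_\beta\eta(\theta)=\sum_uV_u(\mu(\theta))\,\nabla\mu_u(\theta)$$
*for all $\theta$ and all $\beta\in[0,1)$. In particular, if $f$ is smooth and $V=-\nabla f$, then $\nabla_\beta\eta=-\nabla\eta$ identically.*

*Proof.* Apply Theorem 3 to $\rho(m,u)=f(m)+V_u(m)-m\cdot V(m)$, rescaling the rewards as necessary. Then $\eta=\sum_u\mu_u\rho(\mu,u)=f(\mu)$. For $t\ge1$, the left side of (5) is $\mathbf E[\psi_0\,\rho(\mu,U_t)]=0$, because $\psi_0$ has mean zero and is independent of $U_t$. For $t=0$ it is $\sum_u\nabla\mu_u\,\rho(\mu,u)=\sum_uV_u(\mu)\nabla\mu_u$. ∎

For a concrete case, take $\mathcal U=\{0,1\}$ and let the policy choose 1 with probability $p=e^\theta/(1+e^\theta)$. Take $\rho=u-2p$, which is twice an admissible payoff. Then

$$\eta=-p,\qquad\nabla\eta=-p(1-p),\qquad\nabla_\beta\eta=+p(1-p)\quad\text{for every }\beta. \tag{9}$$

Ascent along $\nabla_\beta\eta$ drives $p$ to 1, the worst policy.

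The usual refinements do not help. Only the first term of (1) is nonzero, so a truncated trace, or any other summable filter with leading coefficient 1, gives the same answer. So does a constant reward baseline, and so does a critic that knows $J_\beta$ exactly.

### 4.1 Reading the policy without reading any control

Let $\xi_0,\xi_1,\dots$ be the controls in reverse order of time. Put $I_j=\{3^j,\dots,3^{j+1}-1\}$, and let $\hat m_j\in\Sigma$ be the empirical distribution of the $\xi_i$ with $i\in I_j$.

The payoff $\rho(\hat m_j,\xi_0)$ approximates $\rho(m,\xi_0)$, and as $j$ grows its dependence on the past recedes. The step from $j-1$ to $j$ has typical size $3^{-j/2}$, but it can be of order 1 in the worst case. The following lemma replaces it by a uniformly small function with the same low-order correlations, under all policies at once. The duality argument is a classical one from the theory of lacunary series (Rudin, 1960).

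**Lemma 5.** *There are functions $h_j(\xi_0,\dots,\xi_{3^{j+1}-1})$, $j\ge0$, with $|h_j|\le9^d\,3^{(1-j)/2}$, whose sum $h$ has the following property. For every $m\in\Sigma$, if the $\xi_i$ are independent with law $m$, then*
$$\mathbf E[hq]=\mathbf E[\rho(m,\xi_0)\,q]$$
*for every function $q$ of $\xi_0$ and at most $d$ other letters.*

*Proof.* Put $h_0=\rho(\hat m_0,\xi_0)$. For $j\ge1$, put $g_j=\rho(\hat m_j,\xi_0)-\rho(\hat m_{j-1},\xi_0)$.

The quadruples $\{i,3i,3i+1,3i+2\}$, $i\in I_{j-1}$, partition $I_{j-1}\cup I_j$. Label the positions in each quadruple by the elements of $\mathbb Z_2^2$. The group $G=(\mathbb Z_2^2)^{I_{j-1}}$ acts on words of length $3^{j+1}$ by translating positions within each quadruple. It leaves $\xi_0$ fixed.

Fix an orbit $\mathcal O$ and give it the uniform distribution. This is the law of $\gamma x$ for a fixed $x\in\mathcal O$ and a uniformly random $\gamma\in G$. The quadruples are independent, and the four letters in a quadruple have the same marginal law. So $\hat m_{j-1}-\hat m_j$ is the average of $|I_{j-1}|=2\cdot3^{j-1}$ independent vectors, each with mean zero and norm at most $\sqrt2$. By (8),
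$$\|g_j\|_{L^2(\mathcal O)}\le3^{(1-j)/2}.$$

Let $\mathcal Q$ be the linear span of the functions on $\mathcal O$ that depend on at most $d$ letters. Each letter of $\gamma x$ depends on at most two bits of $\gamma$. So for $q\in\mathcal Q$, the function $\gamma\mapsto q(\gamma x)$ is a polynomial of degree at most $2d$ in independent fair bits.

Bonami's inequality (Bonami, 1970; O'Donnell, 2014, Section 9.1) states that a polynomial of degree at most $D$ in independent fair bits satisfies $\mathbf Eq^4\le9^D(\mathbf Eq^2)^2$. Hölder's inequality gives $(\mathbf Eq^2)^3\le(\mathbf E|q|)^2\,\mathbf Eq^4$. Together they yield $\|q\|_2\le9^d\|q\|_1$ on $\mathcal Q$.

It follows that the functional $q\mapsto\mathbf E_{\mathcal O}[g_jq]$ has norm at most $9^d3^{(1-j)/2}$ on $\mathcal Q\subset L^1(\mathcal O)$. By the Hahn–Banach theorem it is represented by a function $h_j$ on $\mathcal O$ that is bounded by this number. Define $h_j$ in this way on every orbit.

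Nothing so far depends on $m$. Under any $m$, a word of independent letters is uniformly distributed given its orbit. Conditioning on the orbit and on the letters beyond the word shows that $\mathbf E[h_jq]=\mathbf E[g_jq]$ for each $q$ in the statement. Summing over $j\le n$ gives

$$\mathbf E\Big[q\sum_{j\le n}h_j\Big]=\mathbf E[q\,\rho(\hat m_n,\xi_0)]. \tag{10}$$

As $n\to\infty$, the sum converges uniformly to $h$, and $\hat m_n\to m$ in probability. ∎

### 4.2 Constructing the environment

To turn $h$ into a reward, we pay one randomly chosen term, divided by the probability of choosing it. This is the device used to debias Monte Carlo estimates by McLeish (2011) and Rhee and Glynn (2015). Here the time since the last recurrence makes the choice.

*Proof of Theorem 3.* The states are the finite words over $\mathcal U$, and the distinguished state is the empty word. Put $a_0=1$ and $a_l=cl^{-3/2}$ for $l\ge1$. From a word $x$ of length $l$, control $u$ leads to the word $ux$ with probability $a_{l+1}/a_l$, and to the empty word otherwise. The chain is irreducible, $\Pr(\tau>t)=a_t$, and $\mathbf E\tau=1+c\,\zeta(3/2)<4$.

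The length of the word evolves independently of the controls. In the stationary process, therefore, $X_{t+1}=(U_t,U_{t-1},\dots,U_{t-L+1})$, where $L$ is independent of the controls and $\Pr(L=l)=a_l/\mathbf E\tau$. Hence
$$b_j:=\Pr(L\in I_{j+1})\ge\frac c4\cdot2\cdot3^{j+1}\cdot3^{-3(j+2)/2}=\frac{c\,3^{-j/2}}{18}.$$

If the length of $x$ lies in $I_{j+1}$, let $r(x)$ be $h_j/b_j$, evaluated on the first $3^{j+1}$ letters of $x$. Words of length less than 3 receive reward 0. Then $|r|\le18\sqrt3\cdot9^d/c<32\cdot9^d/c$. Averaging over $L$ gives
$$\mathbf E[r(X_{t+1})\mid U_t,U_{t-1},\dots]=h(U_t,U_{t-1},\dots),$$
and property 2 follows from Lemma 5. ∎

The construction also has a consequence for finite POMDPs. In example (9), set $a_l=0$ for $l\ge3^{n+2}$ and discard the unreachable words. By (10), we still have $\eta=-p$, while
$$\nabla_\beta\eta\ge p(1-p)\big(1-2\beta^{3^n}\big).$$
The bounds on the rewards and on $\mathbf E\tau$ do not depend on $n$. So even in finite problems, no choice of $\beta$ based only on $R$, $B$, the mean recurrence time and the smoothness of $\eta$ can guarantee an ascent direction.

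## 5. Approximating the Gradient Under Lighter Tails

Fix a state $o$ and let $\tau=\min\{t\ge1:X_t=o\}$. Write $\Pr_\vartheta$ and $\mathbf E_\vartheta$ for the chain started at $o$ with transition matrix $P(\vartheta)$.

**Theorem 6.** *Let Assumptions 1–3 hold. Suppose that for some ball $\mathcal N$ centred at $\theta$,*
$$\limsup_{t\to\infty}\;t^{3/2}\sup_{\vartheta\in\mathcal N}\Pr\nolimits_\vartheta(\tau>t)\le c<\infty. \tag{11}$$
*Put $\delta=\sqrt{1-\beta}/B$. Then*
$$\limsup_{\beta\to1}\;\sup_{\|v\|=1}\left|v\cdot\nabla_\beta\eta(\theta)-\frac{\eta(\theta+\delta v)-\eta(\theta)}\delta\right|\le60RBc.$$
*In particular, if $c=0$, then $\lim_{\beta\to1}\nabla_\beta\eta(\theta)$ exists if and only if $\eta$ is differentiable at $\theta$, and in that case (2) holds.*

The theorem neither assumes nor asserts that the gradient exists. Its bound is tight up to the numerical constant, for every $c\in(0,1]$. Example (9) with $d=1$ has $B=1$ and $R=576/c$, and at $\theta=0$ the discrepancy is $1/2=RBc/1152$.

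*Proof.* We may assume $c>0$, since the case $c=0$ follows by letting $c$ decrease. Write $a\preceq b$ for $a\le(1+o(1))b$, as $t\to\infty$ or $\beta\to1$, uniformly over $\vartheta\in\mathcal N$ and unit vectors $v$. A dot denotes differentiation in the direction $v$. We compare both quantities in the theorem with the derivative of $\gamma(\vartheta)=w_\beta(\vartheta,o)$.

*The likelihood ratio on a long cycle.* Let $M_t=\sum_{s<t}v\cdot\nabla\log p_{X_sX_{s+1}}(\vartheta)$. This is a martingale with increments bounded by $B$. The probability $q$ of a path of $t$ steps satisfies
$$\dot q=qM_t,\qquad|\ddot q|\le q\,(M_t^2+2B^2t).$$

Burkholder's (1988) inequality states that the $L^4$ norm of a martingale is at most 3 times the $L^4$ norm of its square function. Thus $\mathbf E_\vartheta M_{t\wedge\tau}^4\le81B^4\,\mathbf E_\vartheta(t\wedge\tau)^2$. Moreover,
$$\mathbf E_\vartheta(t\wedge\tau)^2=\sum_{s<t}(2s+1)\Pr\nolimits_\vartheta(\tau>s)\preceq4c\sqrt t.$$
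Two applications of the Cauchy–Schwarz inequality now give

$$\mathbf E_\vartheta[M_t^2;\tau>t]\preceq18cB^2t^{-1/2},\qquad\mathbf E_\vartheta[|M_t|;\tau>t]=O(1/t). \tag{12}$$

*Smoothness of $\gamma$.* For bounded $g$, put $Q_g(\vartheta)=\sum_{t\ge0}\beta^t\mathbf E_\vartheta[g(X_t);\tau>t]$. The strong Markov property gives $\gamma=Q_r/Q_{\mathbf 1}$, and $Q_{\mathbf 1}\ge1$. Since $\sum_{t\ge1}\beta^tt^{-1/2}\preceq1.8\sqrt H$, (11) and (12) imply
$$|\dot Q_g|=O(\log H),\qquad|\ddot Q_g|\preceq36cB^2\|g\|_\infty\sqrt H.$$
Hence $\dot\gamma=O(\log H)$, and
$$|\ddot\gamma|=\frac{|\ddot Q_r-2\dot\gamma\dot Q_{\mathbf 1}-\gamma\ddot Q_{\mathbf 1}|}{Q_{\mathbf 1}}\preceq72cRB^2\sqrt H.$$
As $\delta=1/(B\sqrt H)$, Taylor's theorem gives

$$\left|\frac{\gamma(\theta+\delta v)-\gamma(\theta)}\delta-\dot\gamma(\theta)\right|\preceq36RBc. \tag{13}$$

*Comparing $\gamma$ with $\eta$.* The cycle formula for $\pi$ gives $\sum_t\mathbf E_\vartheta[r(X_t)-\eta(\vartheta);\tau>t]=0$. Since $1-\beta^t\le\min(1,t/H)$,

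$$|\gamma(\vartheta)-\eta(\vartheta)|\le2R\sum_t\min(1,t/H)\Pr\nolimits_\vartheta(\tau>t)\preceq\frac{8Rc}{\sqrt H}. \tag{14}$$

So replacing $\gamma$ by $\eta$ in the difference quotient of (13) costs at most $(16+o(1))RBc$.

*Comparing $\dot\gamma$ with $\nabla_\beta\eta$.* Let $\tau_0=\min\{t\ge0:X_t=o\}$. Let $\overline{\Pr}_\vartheta$ and $\overline{\mathbf E}_\vartheta$ refer to the chain with initial law $\pi(\theta)$ and transition matrix $P(\vartheta)$. Put $A_g(\vartheta)=\sum_t\beta^t\,\overline{\mathbf E}_\vartheta[g(X_t);\tau_0>t]$. The strong Markov property at $\tau_0$ gives

$$\Phi_\beta=\gamma+(A_r-\gamma A_{\mathbf 1})/H. \tag{15}$$

At $\vartheta=\theta$ the chain is stationary, so $\overline{\Pr}_\theta(\tau_0=s)=\pi(\theta,o)\Pr_\theta(\tau>s)$. Therefore $\overline{\Pr}_\theta(\tau_0>t)\preceq2c/\sqrt t$ and $\overline{\mathbf E}_\theta(t\wedge\tau_0)\preceq4c\sqrt t$. Using $\overline{\mathbf E}_\theta M_{t\wedge\tau_0}^2\le B^2\,\overline{\mathbf E}_\theta(t\wedge\tau_0)$ and the Cauchy–Schwarz inequality, we obtain
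$$\overline{\mathbf E}_\theta[|M_t|;\tau_0>t]\preceq3cB.$$
It follows that $|\dot A_g(\theta)|\preceq3cB\|g\|_\infty H$ and $A_{\mathbf 1}(\theta)=O(\sqrt H)$. Differentiating (15) and using (4) gives
$$|\beta\,v\cdot\nabla_\beta\eta(\theta)-\dot\gamma(\theta)|\preceq6RBc.$$

In particular $\nabla_\beta\eta(\theta)=O(\log H)$, so dropping the factor $\beta$ costs $o(1)$. The three errors total $(58+o(1))RBc$. The last assertion follows because $\delta$ takes every small positive value as $\beta\to1$. ∎

There is also a criterion that involves no rate of recurrence. It shows that a chain can have a false limit for one reward only if some other bounded reward has no gradient.

**Proposition 7.** *Let Assumptions 1 and 3 hold, and suppose that $\vartheta\mapsto\pi(\vartheta)'g$ is differentiable at $\theta$ for every bounded $g$. Then (2) holds at $\theta$ for every bounded reward.*

*Proof.* Fix $k$, and put $\theta_n=\theta+e_k/n$ and $\chi_n=n[\pi(\theta_n)-\pi(\theta)]$. By hypothesis, $\chi_n'g$ converges for every bounded $g$. Since $\ell^1$ is weakly sequentially complete (Schur, 1921), there is a $\chi\in\ell^1$ with $\chi_n'g\to\chi'g$ for all such $g$. In particular, $\chi'\mathbf 1=0$ and $\chi'r=\partial_k\eta$.

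The balance equations give
$$\chi_n'(I-P(\theta))=n\,\pi(\theta_n)'[P(\theta_n)-P(\theta)].$$
Apply both sides to $\beta J_\beta(\theta)$, let $n\to\infty$, and use (3). This shows that the $k$th component of $\beta\nabla_\beta\eta$ is $\chi'r-\chi'w_\beta$. By dominated convergence, $\chi'w_\beta\to\eta\,\chi'\mathbf 1=0$. ∎

## 6. Estimating the Gradient Without False Limits

By (4), GPOMDP differentiates $\Phi_\beta$ first and lets $\beta\to1$ afterwards. The examples show that these operations do not commute. Algorithm 1 allows them to be taken in the other order, by using a finite perturbation $\delta$. Its trace is a centred form of the discounted importance weights used in off-policy evaluation (Hallak, Tamar, Munos & Mannor, 2016). It stores $2K$ numbers, and its update reduces to that of GPOMDP as $\delta\to0$.

> **Algorithm 1.** The secant trace.
>
> 1. **Given:** $\beta\in(0,1)$, $\delta>0$, and a sample path of the POMDP under the policy $\mu(\theta,\cdot)$.
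> 2. Set $z_0=\Delta_0=0\in\mathbb R^K$.
> 3. For each time $t$ and each coordinate $k$, set
> $$\Lambda_{t,k}=\frac{\mu_{U_t}(\theta+\delta e_k,Y_t)}{\mu_{U_t}(\theta,Y_t)},\qquad z_{t+1,k}=\beta\Lambda_{t,k}\,z_{t,k}+\frac{\Lambda_{t,k}-1}\delta,$$
> and then $\Delta_{t+1}=\Delta_t+[r(X_{t+1})z_{t+1}-\Delta_t]/(t+1)$.

For a parameterized chain, $\Lambda_{t,k}$ is the corresponding ratio of transition probabilities.

**Theorem 8.** *Under Assumptions 1–3, Algorithm 1 converges with probability 1, from any starting state, to a deterministic vector $S(\beta,\delta)$. If $\eta$ is differentiable at $\theta$, then*
$$\lim_{\delta\to0}\lim_{\beta\to1}S(\beta,\delta)=\nabla\eta(\theta).$$
*If in addition (11) holds for some finite $c$, then $S(\beta,\delta)\to\nabla\eta(\theta)$ whenever $\delta\to0$ and $\delta^2/(1-\beta)\to\infty$.*

*Proof.* Fix $k$, drop it from the notation, and put $\vartheta=\theta+\delta e_k$. In the stationary process, let
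$$z_t^*=\sum_{s\ge0}\beta^s\Lambda_{t-1}\cdots\Lambda_{t-s}\,\frac{\Lambda_{t-s-1}-1}\delta.$$
Each $\Lambda_t$ is positive and bounded, and has conditional mean 1 given the past. So the series converges absolutely in $L^1$, and it satisfies the same recursion as $z_t$. Thus $z_t^*-z_t=\beta^t\Lambda_{t-1}\cdots\Lambda_0\,z_0^*$. This tends to 0 almost surely, since a nonnegative martingale is almost surely bounded.

As in Proposition 1, the $k$th component of $\Delta_t$ therefore converges to
$$\mathbf E[r(X_0)z_0^*]=\sum_{s\ge0}\beta^s\,\pi(\theta)'\,\frac{P(\vartheta)-P(\theta)}\delta\,P(\vartheta)^sr=\frac{\Phi_\beta(\vartheta)-\eta(\theta)}{\beta\delta},$$
where the last step is (4). Dominated convergence gives $\Phi_\beta(\vartheta)\to\eta(\vartheta)$ as $\beta\to1$, which proves the iterated limit. The joint limit is proved in Appendix A. ∎

The repair has a cost. In example (9),
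$$\mathbf E[\beta^2\Lambda_t^2]=\beta^2\big(1+p(1-p)\delta^2+o(\delta^2)\big),$$
which exceeds 1 once $\delta$ is small and $\delta^2/(1-\beta)$ is large. The averages still converge, but the variance of the trace grows without bound.

## 7. Conclusion

On a countable state space, positive recurrence, bounded rewards and bounded likelihood ratios ensure that GPOMDP converges. They do not tie its limit to the gradient of the average reward, even when both are smooth and the limit does not depend on $\beta$. False limits occur with recurrence tails $ct^{-3/2}$ for arbitrarily small $c$, and never with locally uniform tails $o(t^{-3/2})$.

Three questions remain open. We do not know the best constant in Theorem 6. We do not know whether a reversible chain can have a false limit with a tail of order $t^{-3/2}$. Nor do we know whether false limits at this tail can be avoided by a trace of fixed dimension whose variance is $O(1/(1-\beta))$, as that of GPOMDP is.

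## Appendix A. Proof of the Joint Limit in Theorem 8

Let $\vartheta=\theta+\delta e_k$, with $\delta\to0$ and $\delta^2H\to\infty$. It suffices to show that $\Phi_\beta(\vartheta)-\eta(\vartheta)=o(\delta)$. By (14) and (15),
$$|\Phi_\beta(\vartheta)-\eta(\vartheta)|\le O(H^{-1/2})+2RA_{\mathbf 1}(\vartheta)/H,$$
and the first term is $o(\delta)$.

Let $L_a=q_\theta/q_\vartheta$ be the likelihood ratio of the first $a$ steps of a path from $o$. The cycle formula $\pi(\theta,i)=\pi(\theta,o)\sum_a\Pr_\theta(X_a=i,\,\tau>a)$ gives
$$\overline{\Pr}_\vartheta(\tau_0>t)\le\sum_{a\ge1}\mathbf E_\vartheta[L_a;\tau>a+t].$$
Fix $n\ge1$. The $a$th term is at most $\Pr_\theta(\tau>a)$, so the terms with $a>n/\delta^2$ total $O(\delta/\sqrt n)$.

For the other terms, note that the second derivative of $\log q$ is at most $2B^2a$ in absolute value. Hence $q_\theta^2/q_\vartheta\le e^{2B^2a\delta^2}q_{\theta-\delta e_k}$, and for $a\le n/\delta^2$,
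$$\mathbf E_\vartheta[L_a^2;\tau>a]\le e^{2B^2n}\Pr\nolimits_{\theta-\delta e_k}(\tau>a).$$
By the Cauchy–Schwarz inequality and (11), the $a$th term is then $O(e^{B^2n}a^{-3/4}t^{-3/4})$ for $t\ge1$.

Summing over $a$, and then over $t$ with weights $\beta^t/(\delta H)$, we obtain
$$\frac{A_{\mathbf 1}(\vartheta)}{\delta H}=O\!\left(\frac1{\delta H}+\frac1{\sqrt n}+\frac{e^{B^2n}\,n^{1/4}}{(\delta^2H)^{3/4}}\right),$$
with a constant independent of $n$. Let $\delta^2H\to\infty$, and then $n\to\infty$. ∎
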